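\documentclass{amsart}

\usepackage{amsmath, amssymb}

\DeclareMathOperator{\voi}{VoI}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\nn}{\mathsf{n}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title[Universality of the Value of Information]{Universality of the Value of Information and of Optimal Silence Sets at the First Step of Finite-Horizon Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the rate-regulation tradeoff of multi-dimensional Gauss--Markov processes, Soleymani, Baras, Hirche, and Johansson describe a symmetric threshold trigger built on the value of information, and state that it is globally optimal. We determine, up to approximation, how much structure can be guaranteed for the first transmission decision of this finite-horizon problem when the first packet has a positive price. The value of information is a continuous even function of the innovation and is negative at the origin. We prove that every such function is a locally uniform limit of values of information. Globally optimal triggers obey a different restriction: their silence sets carry a probability law that is sub-Gaussian relative to the innovation. We prove that a compact set can be approximated, up to reflection, by the silence sets of all globally optimal solutions of a suitable system if and only if it carries such a law. Optimal silence sets can therefore be asymmetric, have arbitrarily many components, and exclude the origin, contrary to the stated optimality theorem. With $p$ outputs, our examples use time-varying packet weights and either time-varying plants of order $4p+10$ or time-invariant plants of unrestricted order.

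\smallskip
\noindent \textbf{Keywords.}
event-triggered control, globally optimal solutions, optimal stopping, rate-regulation tradeoff, sub-Gaussian laws, universality, value of information.
\end{abstract}

\maketitle

\section{Introduction}
In the rate-regulation tradeoff, an event trigger at the sensor and a controller at the actuator jointly minimize a weighted sum of the packet rate and a quadratic regulation cost. They hold different information, and the absence of a packet is itself a signal, so structural theorems are the main means of making the problem manageable. The theorem of Soleymani \emph{et al.}~\cite{global} covers partially observed, time-varying Gauss--Markov processes of every order. It asserts the global optimality of a linear estimator combined with a symmetric threshold trigger, which transmits when the \emph{value of information} is nonnegative.

One would like to sharpen this description, for instance by showing that the value of information grows with the estimation mismatch, or that the set on which an optimal trigger is silent is connected. Our aim is to find the limit of all such statements. For the first transmission decision, we characterize the functions that values of information can approximate and the compact sets that globally optimal silence sets can approximate. We begin with the earlier work and then summarize the results.

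\subsection{Related Work}
One group of studies derives the structure of optimal triggers from symmetry. Hajek \emph{et al.}~\cite{hajek} applied majorization to paging and registration. Lipsa and Martins~\cite{lipsa} proved that a symmetric threshold and a Kalman-like estimator are jointly optimal for a scalar Gauss--Markov process. Nayyar \emph{et al.}~\cite{nayyar} obtained the corresponding result for vector processes with isotropic noise and a scaled orthogonal state matrix. On the control side, Molin and Hirche~\cite{molin} studied certainty equivalence, and Etcibasi \emph{et al.}~\cite{etcibasi} recently revisited the scalar problem with delay.

A second group fixes the estimator and studies the resulting dynamic program, as Xu and Hespanha did in~\cite{xu}. For a stationary continuous-time problem, Thelander Andr\'en \emph{et al.}~\cite{andren} found non-convex silence sets numerically, and asked whether these sets are always star-shaped. For an average-cost problem with a diagonalizable state matrix, Wang and Hirche~\cite{wang} report that the value of information is monotone and quasi-convex.

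The closest work is that of Soleymani \emph{et al.} They obtained the value of information at a Nash equilibrium in~\cite{quant}, and stated in~\cite{global} that this equilibrium is globally optimal. The statement is repeated in~\cite{foundations} and extended to lossy channels in~\cite{consistency}. We use the model of~\cite{global} without change.

\subsection{Overview and Outline}
Let $e\in\R^p$ be the normalized innovation at time $0$, and suppose that the first packet has a positive price. Theorem~\ref{thm:voi} shows that the value of information can approximate, on any ball, any continuous even function of $e$ that is negative at the origin. Theorem~\ref{thm:opt} shows that the silence set of a globally optimal trigger carries a law whose moment generating function is at most that of $e$, and that no other restriction survives approximation. The constructions let the horizon and the time-varying packet weights depend on the target. For time-invariant plants with constant weights, we prove that the value of information is still universal on an affine hyperplane.

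The main idea is to use the trigger's own optimal decisions to shape the law of the mismatch during silence. A few stages with quadratic costs produce a law with two modes. Further stages, each much cheaper than the preceding ones, turn it into a fair sign and then into any symmetric law. Every stage is designed so that the controller cannot profit from disturbing it, which lets us analyze the global optimum. We borrow the view of the estimates under silence as a deterministic sequence from~\cite{lipsa,nayyar}, backward induction for optimal stopping from~\cite{chow}, and the concentration of powers of a density from Laplace's method~\cite{hwang}.

Section~\ref{sec2} recalls the tradeoff, Section~\ref{sec3} states and proves the theorems, and Section~\ref{sec4} concludes. The Appendix contains four lemmas with their proofs.

\subsection{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $a^+=\max\{a,0\}$, and $a^-=(-a)^+$. A law is a Borel probability measure. It is symmetric if it is invariant under $x\mapsto-x$, and it is carried by a set if it gives that set measure one. For a finite signed measure $\mm$, the norm $\|\mm\|$ is the supremum of $\int\phi\,d\mm$ over $1$-Lipschitz functions with $|\phi|\le1$. This norm metrizes the weak convergence of finite nonnegative measures.

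We use the following scalar form of Anderson's inequality~\cite{anderson}. Let $X$ be a nondegenerate centered Gaussian variable, and let $\phi$ be bounded, continuous, even, and nonincreasing on $[0,\infty)$. Then $\E\phi(X-c)$ is nonincreasing in $|c|$, and strictly decreasing unless $\phi$ is constant.

\begin{definition}[Sub-Gaussian laws]
A law $\mm$ on $\R^p$ is called sub-Gaussian if
\begin{equation}\label{eq:subg}
\int\exp(h^Tx)\,\mm(dx)\le\exp(|h|^2/2)\qquad\text{for all }h\in\R^p.
\end{equation}
\end{definition}

\section{Rate-Regulation Tradeoff}\label{sec2}
For $0\le k\le N$, where $N\ge1$, the plant obeys
\begin{equation*}
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad y_k=C_kx_k+v_k,
\end{equation*}
with $x_k\in\R^n$, $u_k\in\R^m$, and $y_k\in\R^p$. The vectors $x_0$, $w_k$, and $v_k$ are independent and Gaussian. The initial state has mean $m_0$ and covariance $M_0\succ0$, and the noises are centered with covariances $W_k\succ0$ and $V_k\succ0$.

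At time $k$, the trigger knows $y_0,\dots,y_k$ and all earlier decisions of both parties, and chooses $\delta_k\in\{0,1\}$. If $\delta_k=1$, its Kalman estimate $\check x_k$ of $x_k$ reaches the controller at time $k+1$. The controller chooses $u_k$ from the packets it has received, the decisions $\delta_0,\dots,\delta_{k-1}$, and its earlier inputs. The triggering policy $\pi$ and the control policy $\mu$ are arbitrary Borel stochastic kernels. A pair $(\pi,\mu)$ is \emph{globally optimal} if it minimizes
\begin{equation*}
\Phi=\frac1{N+1}\E\sum_{k=0}^N\Big[(1-\lambda)\ell_k\delta_k+\lambda\big(x_{k+1}^TQ_{k+1}x_{k+1}+u_k^TR_ku_k\big)\Big],
\end{equation*}
where $\lambda\in(0,1)$, $\ell_k\ge0$, $Q_k\succeq0$, and $R_k\succ0$. We call all these data a \emph{system}, and $\theta_k=\ell_k(1-\lambda)/\lambda$ the \emph{price} of a packet.

Starting from $S_{N+1}=Q_{N+1}$, put
\begin{gather*}
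\Lambda_k=B_k^TS_{k+1}B_k+R_k,\qquad L_k=\Lambda_k^{-1}B_k^TS_{k+1}A_k,\\
S_k=Q_k+A_k^TS_{k+1}A_k-L_k^T\Lambda_kL_k.
\end{gather*}
By the usual completion of squares (see~\cite{global}), $\Phi$ is an increasing affine function of
\begin{equation*}
\Psi=\E\sum_{k=0}^N\Big[\theta_k\delta_k+\big|\Lambda_k^{1/2}(u_k+L_kx_k)\big|^2\Big].
\end{equation*}

Let $\nu_k$, $\Sigma_k$, and $K_k$ be the innovation, its covariance, and the gain of the trigger's Kalman filter. The vectors $\omega_k=\Sigma_k^{-1/2}\nu_k$ are independent, standard Gaussian, and unaffected by the policies. We set
\begin{equation*}
D_k=K_k\Sigma_k^{1/2},\qquad H_k=\Lambda_{k+1}^{1/2}L_{k+1}A_k,\qquad G_{kj}=H_kA_{k-1}\cdots A_jD_j,
\end{equation*}
with $G_{kk}=H_kD_k$. At time $0$ the trigger knows exactly $e:=\omega_0$, and the estimation mismatch is $\check x_0-m_0=D_0e$.

\begin{remark}\label{rem:classes}
Our examples can be taken from either of two classes of systems with $p$ outputs. The class $\mathcal S_p^{\rm var}$ consists of systems of order $n=4p+10$. The class $\mathcal S_p^{\rm inv}$ consists of systems of any order whose matrices $A,B,C,W,V,Q,R$ do not depend on time. In both classes the horizon, the initial covariance, and the weights $\ell_k$ are unrestricted.
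\end{remark}

\section{Universality Analysis of the Value of Information}\label{sec3}
We first define the two objects to be characterized. Consider the linear estimate and its mismatch,
\begin{equation}\label{eq:lin}
\bar x_0=m_0,\qquad \bar x_{k+1}=A_k\bar x_k+B_ku_k+\delta_kA_kz_k,\qquad z_k=\check x_k-\bar x_k.
\end{equation}
Under any policies, the controller can compute $\bar x_k$, and
\begin{equation*}
z_0=D_0e,\qquad z_{k+1}=(1-\delta_k)A_kz_k+D_{k+1}\omega_{k+1}.
\end{equation*}

\begin{definition}[Value of information]\label{def:voi}
Let $\mathcal V_N=0$ and, for $k<N$,
\begin{equation*}
\mathcal V_k(z)=\min\big\{|H_kz|^2+\E\mathcal V_{k+1}(A_kz+D_{k+1}\omega_{k+1}),\ \theta_k+\E\mathcal V_{k+1}(D_{k+1}\omega_{k+1})\big\}.
\end{equation*}
Then $\voi_k(z)$ is the first entry of this minimum minus the second.
\end{definition}

This is the quantity in~\cite[Theorem~1]{global}, whose value function differs from $\mathcal V_k$ by an additive constant. The policies proposed there are $u_k=-L_k\bar x_k$, and $\delta_k=1$ exactly when $\voi_k(z_k)\ge0$.

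\begin{definition}[Silence set]
The silence set of a triggering policy is $\{e\in\R^p:\Prob(\delta_0=0\mid e)=1\}$.
\end{definition}

In the next two theorems, $\mathcal S$ is either one of the classes in Remark~\ref{rem:classes}.

\begin{theorem}\label{thm:voi}
Let $\varepsilon>0$ and $r_0>0$.
\begin{enumerate}
\item[(i)] In every system with $\theta_0>0$, the function $e\mapsto\voi_0(D_0e)$ is continuous, even, and negative at the origin. Conversely, if $f:\R^p\to\R$ has these three properties, then some system in $\mathcal S$ with $\theta_0=-f(0)$ satisfies
\[
|\voi_0(D_0e)-f(e)|\le\varepsilon\qquad\text{for }|e|\le r_0.
\]
\item[(ii)] If $p\ge2$ and $f:\R^{p-1}\to\R$ is any continuous function, then some system in $\mathcal S_p^{\rm inv}$ with constant weights $\ell_k$ satisfies
\[
|\voi_0(D_0(e',1))-f(e')|\le\varepsilon\qquad\text{for }|e'|\le r_0.
\]
\end{enumerate}
\end{theorem}

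\begin{theorem}\label{thm:opt}
Every system has a globally optimal solution. Moreover:
\begin{enumerate}
\item[(i)] If $\theta_0>0$, the silence set of every globally optimal solution carries a sub-Gaussian law that has a density.
\item[(ii)] A nonempty compact set $\K\subset\R^p$ carries a sub-Gaussian law if and only if, for every $\varepsilon>0$, there is a system in $\mathcal S$ with $\theta_0>0$ and the following property. For each globally optimal solution there is a sign $s\in\{-1,1\}$ such that, almost surely,
\begin{equation}\label{eq:shape}
\delta_0=\begin{cases}0&\text{if }\dist(se,\K)\le\varepsilon,\\ 1&\text{if }\dist(se,\K)\ge2\varepsilon.\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:voi}, the value of information of a single-output plant of order $14$ can change sign arbitrarily often, so no fixed number of thresholds on the measurement implements the policy of~\cite{global}. The benefit $\voi_0+\theta_0$ of a packet can also be negative, by an arbitrarily large multiple of its price.
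\end{remark}

\begin{remark}
Every compact set containing the origin meets the condition of Theorem~\ref{thm:opt}(ii), through the point mass at $0$. For $p=1$ and $0\notin\K$, the condition is explicit. A sub-Gaussian law has mean zero, so $\K$ must have points on both sides of $0$. Let $-a<0<b$ be the nearest ones. Outside $(-a,b)$, an exponential lies above its secant through $-a$ and $b$. Hence the centered law on $\{-a,b\}$ has the smallest moment generating function among centered laws on $\K$. For a Bernoulli variable $X$ with mean $t$, the least $\sigma^2$ such that $\E\exp(h(X-t))\le\exp(\sigma^2h^2/2)$ for all $h$ is $(1-2t)/(2\ln((1-t)/t))$, with the value $1/4$ at $t=1/2$~\cite{kearns,buldygin}. The condition is therefore
\[
\frac{b^2-a^2}{\ln b^2-\ln a^2}\le1,
\]
where the left side is read as $a^2$ if $a=b$.
\end{remark}

\begin{remark}
Take $\varepsilon$ small. For $\K=\{-1,1\}$, every globally optimal trigger transmits when the innovation is near zero, where the value of information is negative. For $\K=\{0,1\}$, no globally optimal trigger is symmetric. Thus~\cite[Theorem~1]{global} does not hold as stated. The conflict is with the third step of its proof, which replaces an arbitrary trigger by a symmetric one. Our theorems concern structure, and do not assert that the policy of~\cite{global} loses a large fraction of the optimal performance.
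\end{remark}

\begin{proof}[Proof of Theorems~\ref{thm:voi} and~\ref{thm:opt}]
The proof has five steps. We reduce the tradeoff to a stopping problem, derive the necessary conditions, and construct systems in which the reward for silence has a prescribed shape. The last two steps apply this construction to the two theorems. Throughout, $T=N-1$.

\medskip
\emph{First step: reduction to optimal stopping.}
Define the \emph{offset} $c_k=-\Lambda_{k+1}^{1/2}(u_{k+1}+L_{k+1}\bar x_{k+1})$. Choosing $u_{k+1}$ is the same as choosing $c_k$. By~\eqref{eq:lin},
\[
x_{k+1}-\bar x_{k+1}=(1-\delta_k)A_kz_k+\big[A_k(x_k-\check x_k)+w_k\big].
\]
The bracket is centered and does not depend on the policies. It is independent of $\omega_0,\dots,\omega_k$ and of the random seeds of the policies, which together determine $\delta_k$, $z_k$, and $c_k$. Up to an additive constant, $\Psi$ is therefore
\begin{equation}\label{eq:reduced}
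\E\big|\Lambda_0^{1/2}(u_0+L_0m_0)\big|^2+\theta_N\E\delta_N+\E\sum_{k=0}^T\Big[\theta_k\delta_k+\big|(1-\delta_k)H_kz_k-c_k\big|^2\Big].
\end{equation}
The first two terms vanish for $u_0=-L_0m_0$ and $\delta_N=0$. We treat two problems at once. In the \emph{free mode} the offsets are arbitrary, and this is the original tradeoff. In the \emph{zero mode} all offsets are zero, and this is the problem solved in Definition~\ref{def:voi}. All optimal values below refer to the mode under consideration.

Put $Y_k^j=\sum_{i=j}^kG_{ki}\omega_i$. If $j=0$ or $\delta_{j-1}=1$, and no packet is sent at times $j,\dots,k-1$, then $H_kz_k=Y_k^j$. A \emph{strategy} from time $j$ is a pair $(c,\tau)$ of deterministic offsets and a stopping time $\tau\in\{j,\dots,T+1\}$, which may use independent randomization. Here $\tau$ is the time of the next packet, and $\tau=T+1$ means that none is sent. Set $J_{T+1}=\kappa_{T+1}=0$ and, backward in time,
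\[
\kappa_j=\theta_j+J_{j+1},\qquad J_j=\inf_{c,\tau}\E\Big[\sum_{k=j}^{\tau-1}|Y_k^j-c_k|^2+\kappa_\tau\Big].
\]
With $a_k=\kappa_k-\kappa_{k+1}$, we have $J_j=\kappa_j-g_j$, where $g_j\ge0$ is the supremum of the \emph{gain}
\begin{equation}\label{eq:gain}
g(c,\tau)=\E\sum_{k=j}^{\tau-1}\big(a_k-|Y_k^j-c_k|^2\big)
\end{equation}
and $g_{T+1}=0$. It follows that
\begin{equation}\label{eq:price}
\theta_k=a_k+g_{k+1}.
\end{equation}
Given the matrices $G_{kj}$, the number $g_{k+1}$ depends only on $a_{k+1},\dots,a_T$. We may thus prescribe $\theta_0>0$ and any $a_1,\dots,a_T>0$, and obtain positive prices from~\eqref{eq:price}.

For fixed $c$, define the \emph{margins} by $q_{T+1}=0$ and
\[
q_k=a_k-|Y_k^j-c_k|^2+\E\big[q_{k+1}^+\,\big|\,\omega_j,\dots,\omega_k\big].
\]
Substituting in~\eqref{eq:gain} and telescoping gives
\begin{equation}\label{eq:regret}
\E q_j^+-g(c,\tau)=\E\Big[\sum_{k=j}^{\tau-1}q_k^-+q_\tau^+\Big].
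\end{equation}
Hence $\max_\tau g(c,\tau)=\E q_j^+$, and stopping at the first nonpositive margin attains it.

The supremum over $c$ is attained too. We have $q_k^+\le(\sum_i|a_i|-|Y_k^j-c_k|^2)^+$, so the margins are continuous in $c$ by bounded convergence. Choose a maximizing sequence in which each $c_k$ either converges or tends to infinity in norm. If all converge, the limit is a maximizer. Otherwise, let $i$ be the first divergent index. Then $q_i^+\to0$, and the values converge to the best gain under the limiting offsets $c_j,\dots,c_{i-1}$ and the constraint $\tau\le i$. This gain is available under any finite choice of the remaining offsets.

The last term of~\eqref{eq:reduced} has minimum $J_0$. To see this, fix the controller's random seeds and condition on the history up to a transmission at time $j-1$, or take $j=0$. The controller learns nothing but silence until the next packet, so its offsets along the silent path are constants. The next transmission costs at least $\theta_\tau$ and, by backward induction, the subsequent expected cost is at least $J_{\tau+1}$. The expected cost from time $j$ is thus at least $J_j$. Equality holds if the parties restart an optimal strategy after each packet and use a zero offset at each transmission. In particular, a globally optimal solution exists.

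For $j=0$, we write the first margin as a function of $e$. By~\eqref{eq:price}, it is
\begin{equation}\label{eq:margin}
q^c(e)=\theta_0-|G_{00}e-c_0|^2+F_c(e)-g_1,\qquad g_1=\max_cF_c(0),
\end{equation}
where
\[
F_c(e)=\max_{\tau\ge1}\E\sum_{k=1}^{\tau-1}\big(a_k-|Y_k^1+G_{k0}e-c_k|^2\big).
\]
In the zero mode, $q^0$ is the cost of transmitting minus that of staying silent, so
\begin{equation}\label{eq:voimargin}
\voi_0(D_0e)=-q^0(e).
\end{equation}
In the free mode, a globally optimal solution induces an optimal strategy for almost every value of the controller's seeds, and $\delta_0$ does not depend on those seeds. By~\eqref{eq:regret}, each globally optimal solution therefore has offsets $c$ such that
\begin{equation}\label{eq:optimal}
\begin{gathered}
c\text{ maximizes }\E\,q^c(e)^+,\\
\delta_0=0\text{ a.s. on }\{q^c>0\},\qquad\delta_0=1\text{ a.s. on }\{q^c<0\}.
\end{gathered}
\end{equation}

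\medskip
\emph{Second step: necessary conditions.}
By induction, each $\mathcal V_k$ is bounded, continuous, and even. So $\voi_0$ is continuous and even, and $\voi_0(0)=-\theta_0$. This is the first assertion of Theorem~\ref{thm:voi}(i).

Now let $\theta_0>0$, let $c$ satisfy~\eqref{eq:optimal}, and put $v=(q^c)^+$. Offsets that attain $g_1$ and have $c_0=0$ give a continuous margin equal to $\theta_0$ at the origin. Hence $\E v(e)>0$. Replacing every $c_k$ by $c_k+G_{k0}h$ replaces $q^c(e)$ by $q^c(e-h)$. If $\varphi$ is the standard Gaussian density, the optimality of $c$ gives
\[
\int v\varphi\,dx\ \ge\ \E v(e-h)=\exp(-|h|^2/2)\int\exp(-h^Tx)\,v(x)\varphi(x)\,dx
\]
for all $h$. The law with density proportional to $v\varphi$ is thus sub-Gaussian, and by~\eqref{eq:optimal} the silence set carries it. This proves Theorem~\ref{thm:opt}(i).

If~\eqref{eq:shape} holds for a globally optimal solution, then the closed $2\varepsilon$-neighborhood of $\K$ carries a sub-Gaussian law, because~\eqref{eq:subg} is invariant under reflection. A weak limit point as $\varepsilon\to0$ is a sub-Gaussian law on $\K$. This proves the ``if'' part of Theorem~\ref{thm:opt}(ii).

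\medskip
\emph{Third step: the construction.}
A \emph{screen} is a finite stopping problem of the form~\eqref{eq:gain} together with an output. Its stage $k\ge1$ reveals an independent standard Gaussian scalar $\zeta_k$, and has a reward $a_k>0$ and a vector $Y_k$ that is linear in $\zeta_1,\dots,\zeta_k$. Its output $U$ is linear in all the $\zeta_k$. The screen has \emph{width} $w$ if there is a linear recursion in $\R^w$, driven by the $\zeta_k$, such that each $Y_k$ is a linear function of the current state and $U$ is a linear function of the final state. \emph{Scaling} the screen by $\Omega>0$ means replacing $(Y_k,a_k)$ by $(\sqrt\Omega\,Y_k,\Omega a_k)$, with offsets measured in the original units.

The \emph{survivor measure} of a strategy is
\[
\nn_\tau(\cdot)=\Prob(U\in\cdot\,,\ \text{the strategy stops at no stage}).
\]
A strategy is \emph{$\gamma$-optimal} if its gain is within $\gamma$ of the maximum. A law $\mm$ is \emph{attainable with width $w$} if, for every accuracy $\eta>0$, there are a screen of width $w$ and numbers $\varkappa,\gamma>0$ such that
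\begin{equation}\label{eq:attain}
\|\nn_\tau/\varkappa-\mm\|\le\eta\qquad\text{for every $\gamma$-optimal strategy }(c,\tau).
\end{equation}
Padding the $Y_k$ with zero coordinates preserves~\eqref{eq:attain}, since setting the corresponding offsets to zero cannot lower the gain. Lemma~\ref{lem:all} in the Appendix shows that, in either mode, every symmetric law on $\R^d$ is attainable with width $d+7$, by screens whose vectors $Y_k$ have at most two coordinates.

Fix a mode, numbers $\theta_0,\eta>0$, and a nonzero, even, continuous, compactly supported function $\psi:\R^{p+1}\to[0,\infty)$. For small $r$, convolution with the normalized kernel $(r^2-|x|^2)^+$ changes $\psi$ by at most $\eta/2$. The translates of this kernel are uniformly bounded and uniformly Lipschitz. Applying Lemma~\ref{lem:all} to the law with density proportional to $\psi$, we obtain a screen of width $p+8$ and numbers $\beta,\gamma>0$ such that
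\begin{equation}\label{eq:kernel}
\Big|\beta\int\big(r^2-|u-x|^2\big)^+\nn_\tau(du)-\psi(x)\Big|\le\eta
\end{equation}
for all $x\in\R^{p+1}$ and all $\gamma$-optimal strategies. Let $g(c,\tau)$ now denote the gain of this screen, and $g^*$ its maximum.

Take $\zeta_k$ to be the first coordinate of $\omega_k$. Let stages $1,\dots,T-1$ be the screen scaled by $\Omega=(1+\beta r^2)/\gamma$, and put $G_{k0}=0$ for $k<T$. Let the last stage be
\[
Y_T^0=\sqrt\beta\,(U-\bar e),\qquad a_T=\beta r^2,\qquad\text{where }\bar e=(e,0)\in\R^{p+1}.
\]
Pad all vectors to dimension $m=p+1$, and define $\theta_1,\dots,\theta_T$ by~\eqref{eq:price}, with $\theta_N=1$. Storing $e$ raises the width to $2p+8$. By Lemma~\ref{lem:real}, these data come from a system of order $(2p+8)+2(p+1)=4p+10$, and also from a system in $\mathcal S_p^{\rm inv}$.

Write the last offset as $\sqrt\beta\,b$. Optimizing the last decision gives
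\begin{equation}\label{eq:F}
F_c(e)=\max_\tau\Big[\Omega g(c,\tau)+\beta\int\big(r^2-|u-\bar e-b|^2\big)^+\nn_\tau(du)\Big].
\end{equation}
Let $\Delta=\min\{1,\ \Omega(g^*-\max_\tau g(c,\tau))\}\in[0,1]$, which measures how poorly the offsets serve the screen. We claim that, for all $e$,
\begin{equation}\label{eq:sandwich}
\begin{aligned}
F_c(e)-\Omega g^*&\le\psi(\bar e+b)-\Delta+\eta,\\
F_c(e)-\Omega g^*&\ge\psi(\bar e+b)-\Delta-\eta\qquad\text{if }\Delta<1.
\end{aligned}
\end{equation}
If $(c,\tau)$ is $\gamma$-optimal, the bracket in~\eqref{eq:F} obeys the upper bound by~\eqref{eq:kernel}. Otherwise it is at most $\Omega(g^*-\gamma)+\beta r^2=\Omega g^*-1$, which also obeys it. If $\Delta<1$, a maximizer of $g(c,\cdot)$ is $\gamma$-optimal, and~\eqref{eq:kernel} gives the lower bound.

\medskip
\emph{Fourth step: the value of information.}
Let $f$ be as in Theorem~\ref{thm:voi}(i). Choose $\psi$ with $\psi(\bar e)=C-f(e)$ for $|e|\le r_0$, using a large constant $C$ and an even cutoff. Carry out the construction in the zero mode with $\theta_0=-f(0)$ and $\eta=\varepsilon/2$. Here $b=0$ and $\Delta=0$. By~\eqref{eq:margin}, \eqref{eq:voimargin}, and~\eqref{eq:sandwich}, $\voi_0(D_0e)$ is within $\varepsilon$ of $\psi(0)-\psi(\bar e)-\theta_0$, which equals $f(e)$ for $|e|\le r_0$. This proves part~(i).

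For part~(ii), apply part~(i), on a ball of radius $r_0+1$, to the even function $(e',t)\mapsto t^2(f(te')+1)-1$. It equals $-1$ at the origin and $f(e')$ at $t=1$. Let $(Y_k^0,a_k)$, $0\le k\le T$, be the resulting data, and choose $d$ with $d^2>\max_ka_k$. Form a new problem with a constant price $\theta$, one more stage, and vectors
\[
\widetilde Y_k^0=(Y_k^0,\ \alpha_ke_p)\quad(k\le T),\qquad \widetilde Y_{T+1}^0=\Big(\sqrt\theta\,e_p,\ d\sum_{i=1}^{T+1}\zeta_i\Big),
\]
where $e_p$ is the last coordinate of $e$ and the $\alpha_k$ are chosen below.

The restart costs $\widetilde J_j$, $j\ge1$, do not involve the coefficients of $e$. As $\theta\to\infty$, monotone convergence in the dynamic program shows that $\widetilde J_j$ tends to the cost $\sum_{k\ge j}\E|\widetilde Y_k^j|^2$ of never transmitting. So, for $k\le T$, the reward $\widetilde a_k=\widetilde J_{k+1}-\widetilde J_{k+2}$ has a limit of at least $d^2$. Fix $\theta$ so large that $\widetilde a_k\ge a_k$ for all $k\le T$, and put $\alpha_k^2=\widetilde a_k-a_k$.

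On the hyperplane $e_p=1$, the stage gains up to time $T$ now coincide with the old ones. The last stage gain is nonpositive, since $\widetilde a_{T+1}=\theta$. The first margin is therefore unchanged on this hyperplane. Lemma~\ref{lem:real} realizes the new data in $\mathcal S_p^{\rm inv}$, and Theorem~\ref{thm:voi} follows.

\medskip
\emph{Final step: globally optimal silence sets.}
Let $X$ have a sub-Gaussian law on $\K$. Let $\Xi$ be independent of $X$, with an even continuous density supported in the unit ball, so that $\Xi$ is sub-Gaussian too. For small $\alpha\in(0,1)$, the vector $X'=(1-\alpha)X+\alpha\Xi$ has a continuous density supported within distance $\varepsilon$ of $\K$. Write this density as $\chi_0\varphi$. Then $\E\chi_0(e)=1$ and
\begin{equation}\label{eq:strict}
\E\chi_0(e+h)=\exp(-|h|^2/2)\E\exp(h^TX')\le\exp\big(-\alpha(1-\alpha)|h|^2\big).
\end{equation}
For $\vartheta>0$, put
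\[
\chi(x)=\chi_0(x)+\vartheta\big(7-4\dist(x,\K)/\varepsilon\big)^+.
\]
Since $|(\chi-\vartheta)^+-\chi_0|\le7\vartheta$, by~\eqref{eq:strict} we can fix $\vartheta$ so small that every maximizer $h$ of $\E(\chi(e+h)-\vartheta)^+$ has $|h|\le\varepsilon/4$. For such $h$,
\begin{equation}\label{eq:gap}
\begin{aligned}
\chi(x+h)-\vartheta&\ge\vartheta&&\text{if }\dist(x,\K)\le\varepsilon,\\
\chi(x+h)-\vartheta&=-\vartheta&&\text{if }\dist(x,\K)\ge2\varepsilon.
\end{aligned}
\end{equation}

Carry out the construction in the free mode with
\[
\psi(x,t)=\chi(x)(1-|t-1|)^++\chi(-x)(1-|t+1|)^+,\qquad\theta_0=\max\psi-\vartheta>0.
\]
The function $I(b,\Delta)=\E(\psi(\bar e+b)-\vartheta-\Delta)^+$ is continuous on $\R^{p+1}\times[0,1]$ and vanishes as $|b|\to\infty$. Its maximum $I^*$ is positive. Every maximizer has $\Delta=0$ and $b=s(h,1)$, where $s\in\{-1,1\}$ and $h$ is a maximizer as above. For this $b$ we have $\psi(\bar e+b)=\chi(se+h)$. None of these objects depends on $\eta$.

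By~\eqref{eq:sandwich}, $g_1$ is within $\eta$ of $\Omega g^*+\max\psi$. Hence, for offsets with $c_0=0$, \eqref{eq:margin} gives
\begin{equation}\label{eq:qbound}
\begin{aligned}
q^c(e)&\le\psi(\bar e+b)-\vartheta-\Delta+2\eta,\\
q^c(e)&\ge\psi(\bar e+b)-\vartheta-\Delta-2\eta\qquad\text{if }\Delta<1.
\end{aligned}
\end{equation}
Consider any globally optimal solution, with offsets as in~\eqref{eq:optimal}. Since $G_{00}=0$ and $\E q^c(e)^+>0$, it has $c_0=0$. Compare it with offsets that are optimal for the screen and whose last entry maximizes $I(\cdot,0)$. By~\eqref{eq:qbound}, its parameters satisfy $I(b,\Delta)\ge I^*-4\eta$.

As $\eta\to0$, the pair $(b,\Delta)$ therefore approaches the set of maximizers of $I$, uniformly over globally optimal solutions. Since $\psi$ is uniformly continuous, for small enough $\eta$ each such solution has a sign $s$ and a maximizer $h$ with
\[
\big|q^c(e)-\chi(se+h)+\vartheta\big|<\vartheta\qquad\text{for all }e\in\R^p.
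\]
Together with~\eqref{eq:gap} and~\eqref{eq:optimal}, this gives~\eqref{eq:shape}.
\end{proof}

\section{Conclusion}\label{sec4}
We characterized, up to approximation, the first transmission decision in the finite-horizon rate-regulation tradeoff with time-varying packet weights and a positive initial price. The value of information is restricted only by continuity, evenness, and its sign at the origin. A compact set is a limit of globally optimal silence sets, in the sense of Theorem~\ref{thm:opt}, exactly when it carries a sub-Gaussian law. Bounding the order by $4p+10$, or alternatively requiring a time-invariant plant, adds no restriction. We have not determined the least order for which these results hold, the globally optimal silence sets under constant weights, or the shapes that occur in the stationary problems of~\cite{andren,wang}.

\section*{Appendix}
The first lemma shows that all the stopping problems used above come from systems of Section~\ref{sec2}.

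\begin{lemma}[Realization]\label{lem:real}
Any matrices $G_{kj}\in\R^{m\times p}$, $0\le j\le k\le N-1$, are those of a system in $\mathcal S_p^{\rm inv}$. If $G_{kj}=\hat H_k\hat A_{k-1}\cdots\hat A_j\hat D_j$ with $\hat A_k\in\R^{w\times w}$, they are also those of a system with $p$ outputs and order $w+2m$. In both cases the prices can be chosen freely.
\end{lemma}

\begin{proof}
For any matrices $\hat A_k$ and $\hat H_k$, take
\[
A_k=\begin{bmatrix}\hat A_k&0&0\\ \hat H_k&0&0\\ 0&I_m&0\end{bmatrix},\qquad B_k=\begin{bmatrix}0\\0\\I_m\end{bmatrix},\qquad Q_k=\diag(0,0,2I_m),\qquad R_k=2I_m.
\]
By backward induction, $S_k$ is block diagonal with last block $2I_m$. Hence $\Lambda_k=4I_m$, $L_k=[\,0\ \ \tfrac12I_m\ \ 0\,]$, and $H_k=[\,\hat H_k\ \ 0\ \ 0\,]$. We set $m_0=0$.

For the second assertion, use the given factors, setting any unspecified ones to zero, and let $D_k$ be $\hat D_k$ followed by $2m$ zero rows. Put $M_0=s_0I$ and
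\[
C_k=D_k^T/s_k,\qquad V_k=I-D_k^TD_k/s_k,\qquad W_k=s_{k+1}I-A_k(s_kI-D_kD_k^T)A_k^T,
\]
where $s_0,s_1,\dots$ are chosen in turn so large that $V_k\succ0$ and $W_k\succ0$. By induction, the prediction covariance of the Kalman filter is $s_kI$. Thus $\Sigma_k=I$ and $K_k=D_k$, which gives the required $G_{kj}$.

For the first assertion, let the first block of the state consist of $\alpha_0,\dots,\alpha_{N-1}\in\R^p$ and $\beta_0,\dots,\beta_{N-1}\in\R^m$. Let $\hat A$ shift both lists one place toward index $0$, filling in zeros. Let $\hat H$ read $\beta_0$, let $C$ read $\alpha_0$, and take $W=I$ and $V=I$. Initially, let the $\alpha_j$ be independent standard Gaussian vectors, and let
\[
\beta_k=\sum_{j\le k}\sqrt{j+2}\,G_{kj}\alpha_j+\xi_k,
\]
with further independent standard Gaussian vectors $\xi_k$. Initialize the other two blocks independently with identity covariance, so that $M_0\succ0$.

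For $j<N$, the output $y_j$ is the initial $\alpha_j$ plus $j+1$ unit noises, and different outputs involve different noises. Hence $\omega_j=y_j/\sqrt{j+2}$. In any system with zero input, $H_kA_{k-1}\cdots A_jD_j$ is the cross-covariance of $H_kx_k$ and $\omega_j$. Here $H_kx_k$ is the initial $\beta_k$ plus noise independent of the outputs, so this cross-covariance is the prescribed $G_{kj}$.
\end{proof}

The remaining lemmas concern attainability, as defined in~\eqref{eq:attain}. They hold in each of the two modes. Identity~\eqref{eq:regret} applies to every screen.

\begin{lemma}[Operations on attainable laws]\label{lem:closure}
\leavevmode
\begin{enumerate}
\item[(a)] Weak limits and linear images of laws attainable with width $w$ are attainable with width $w$.
\item[(b)] If $\mm_1$ on $\R^d$ and $\mm_2$ are attainable with widths $w_1$ and $w_2$, then $\mm_1\otimes\mm_2$ is attainable with width $\max\{w_1,d+w_2\}$.
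\item[(c)] Let $(U,Z)$, with $Z$ scalar, have a law $\mm$ attainable with width $w$. Suppose that one of the following holds:
\begin{itemize}
\item $\mm$ has finite support, and $\mm_z=\Prob(U\in\cdot\,,Z=z)$;
\item $\mm(du,dz)=\mm_z(du)\,dz$, where $z\mapsto\mm_z$ is continuous in total variation and vanishes for large $|z|$.
\end{itemize}
If the total mass $|\mm_z|$ is maximal only at $z=0$, then $\mm_0/|\mm_0|$ is attainable with width $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(a) follows from the triangle inequality and the fact that linear maps are Lipschitz.

For part~(b), take screens of accuracy $\eta\le1$ with constants $(\varkappa_1,\gamma_1)$ and $(\varkappa_2,\gamma_2)$. Run the first, store its output $U_1$, and run the second, scaled by $\epsilon$, on fresh variables. Let $\bar a$ be the sum of the unscaled rewards of the second screen, and require $\epsilon\bar a\le\gamma_1/2$ and $\gamma\le\gamma_1/2$.

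Consider a $\gamma$-optimal strategy for the combined screen. The second part contributes at most $\epsilon\bar a$, and the combined optimum is at least that of the first screen. So the first part of the strategy is $\gamma_1$-optimal. In particular, it survives with probability at most $2\varkappa_1$.

Given a surviving history, the continuation is a strategy for the second screen. All these continuations could be replaced by one optimal strategy, and this would improve the gain by at most $\gamma$. By Markov's inequality, the surviving histories whose continuation is not $\gamma_2$-optimal have probability at most $\gamma/(\epsilon\gamma_2)$. For a $1$-Lipschitz $\phi$ with $|\phi|\le1$, apply~\eqref{eq:attain} to $\phi(U_1,\cdot)$ on the other surviving histories, and then to $\int\phi(\cdot,u)\,\mm_2(du)$. This yields
\[
\Big|\int\phi\,d\nn_\tau-\varkappa_1\varkappa_2\int\phi\,d(\mm_1\otimes\mm_2)\Big|\le3\eta\varkappa_1\varkappa_2+\frac{(1+2\varkappa_2)\gamma}{\epsilon\gamma_2}.
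\]
Choosing $\gamma$ small gives accuracy $4\eta$.

For part~(c), fix $r>0$. In the finite case, take $r$ below half the least distance between values of $Z$. Put $\phi_c(z)=r^2-(z-c)^2$. Let $\mathcal C_r$ be the set of maximizers of $\int\phi_c^+\,d\mm$ over the offsets allowed by the mode. In the finite case $\mathcal C_r=\{0\}$. In both cases $\Prob(|Z-c|=r)=0$ for $c\in\mathcal C_r$.

For each $i\ge1$, take a screen for $\mm$ of accuracy $1/i$ with constants $(\varkappa_i,\gamma_i)$. Append the stage $(Y,a)=(Z,r^2)$, scaled by $\epsilon_i=\gamma_i/(2r^2)$. Choose any $\min\{\gamma_i/2,\epsilon_i\varkappa_i/i\}$-optimal strategy, and let $c_i$ be its last offset. Let $\nn_i\ge\nn_i'$ be its survivor measures of $(U,Z)$ before and after the last stage, divided by $\varkappa_i$. As in part~(b), the first part is $\gamma_i$-optimal, so $\nn_i\to\mm$. Changing only the last stage shows that
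\begin{align*}
\sup_c\int\phi_c^+\,d\nn_i-\frac1i&\le\int\phi_{c_i}\,d\nn_i'\\
&=\int\phi_{c_i}^+\,d\nn_i-\int\phi_{c_i}^+\,d(\nn_i-\nn_i')-\int\phi_{c_i}^-\,d\nn_i'.
\end{align*}
The two subtracted terms therefore tend to zero. The functions $\phi_c^+$ are uniformly bounded and uniformly Lipschitz, so $(c_i)$ is a maximizing sequence for $\int\phi_c^+\,d\mm$. It is bounded, since this integral vanishes as $|c|\to\infty$.

By tightness, every subsequence has a further subsequence along which $c_i\to c\in\mathcal C_r$ and $\nn_i'\to\nn'\le\mm$. The vanishing terms force $\nn'=\mm$ on $\{|z-c|<r\}$ and $\nn'=0$ on $\{|z-c|>r\}$. The strategies were arbitrary. So, for large $i$, every such strategy has $\nn_i'$ arbitrarily close to the restriction of $\mm$ to $\{|z-c|<r\}$ for some $c\in\mathcal C_r$.

In the finite case, the $U$-marginal of this restriction is $\mm_0$, and we are done. In the continuous case, $\frac{3}{4r^3}\int\phi_c^+\,d\mm\to|\mm_c|$ uniformly in $c$ as $r\to0$, so $\mathcal C_r$ shrinks to $\{0\}$. The $U$-marginal divided by $2r$ is $\frac1{2r}\int_{c-r}^{c+r}\mm_z\,dz$, which tends to $\mm_0$ uniformly over $c\in\mathcal C_r$. It remains to choose first $r$ small and then $i$ large.
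\end{proof}

The next lemma is the source of all non-Gaussian behavior. The trigger's anticipation of future noise makes its continuation region non-convex, and a projection of this region has two modes.

\begin{lemma}[A fair sign]\label{lem:sign}
The uniform law on $\{-1,1\}$ is attainable with width~$4$.
\end{lemma}

\begin{proof}
In this proof, $x$, $y$, and $z$ are scalars. For $\sigma>0$, put $(y,x,z)=\sigma(\zeta_1,\zeta_2,\zeta_3)$ and $\beta=\frac34\sqrt{2\pi}\,\sigma$. Consider a screen of width $3$ with output $(x,y,z)$. Its first stage only reveals $y$, with $a_1=1$ and an empty vector $Y_1$. Its other stages are
\[
(Y_2,a_2)=(x,1),\qquad(Y_3,a_3)=\big(\sqrt\beta\,(y,z),\ \beta\big).
\]
With offsets $c_x,c_y,c_z$ for the three variables, the best gain is
\[
1+\E\big(1-(x-c_x)^2+h_{c_z}(y-c_y)\big)^+,\qquad h_c(t)=\beta\E\big(1-t^2-(z-c)^2\big)^+.
\]
By the scalar Anderson inequality, this gain is nonincreasing in each of $|c_x|$, $|c_y|$, and $|c_z|$, and strictly decreasing in each when the other two vanish. Hence the offsets tend to zero along every sequence of strategies whose gains tend to the maximum.

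At zero offsets the margins are $q_1\ge1$, $q_2=1-x^2+h_0(y)$, and $q_3=\beta(1-y^2-z^2)$, which are almost surely nonzero. By~\eqref{eq:regret} and the continuity of the margins, the survival events of such a sequence differ from
\[
\{x^2<1+h_0(y),\ y^2+z^2<1\}
\]
with probability tending to zero. The Gaussian law conditioned on this event is therefore attainable. As $\sigma\to\infty$, $h_0(y)$ increases to $\frac34\int(1-y^2-z^2)^+dz=((1-y^2)^+)^{3/2}$. By Lemma~\ref{lem:closure}(a), the uniform law on
\[
\{|x|<f(y),\ y^2+z^2<1\},\qquad f(y)=\sqrt{1+(1-y^2)^{3/2}},
\]
is attainable. Lemma~\ref{lem:closure}(c) with $Z=z$ then gives the uniform law on $\{|x|<f(y),\ |y|<1\}$, still with width $3$.

We have $f(1)=1$ and $f'(y)=-\frac32y\sqrt{1-y^2}/f(y)$. Thus $|f'|\le\frac34$, and $f''(y)\to+\infty$ as $y\uparrow1$. Choose $y_*\in(0,1)$ with $f''>0$ on $[y_*,1)$, and put
\[
\alpha=\frac2{1+y_*}>1,\qquad t_*=\alpha-1.
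\]
The function $y\mapsto\alpha y-f(y)$ is strictly increasing on $[-1,1]$ and strictly concave on $[y_*,1]$. Its value at $1$ is $t_*$, and its value at $y_*$ is less than $\alpha y_*-1=-t_*$. Let $\iota$ be its inverse, extended continuously to $\R$ by the constants $-1$ and $1$. Then $\iota$ is positive and strictly convex on $[-t_*,t_*]$.

For $|y|<1$, the inequality $|t+\alpha y|<f(y)$ is equivalent to $-\iota(t)<y<\iota(-t)$. The attainable variable $x-\alpha y$ therefore has density
\[
\rho(t)\ \propto\ \big(\iota(t)+\iota(-t)\big)^+.
\]
This density is continuous, even, and compactly supported. It is strictly convex on $[-t_*,t_*]$. For $t>t_*$ we have $\iota(t)=\iota(t_*)=1$ and $\iota(-t)<\iota(-t_*)$. Hence $\rho$ is maximal exactly at $\pm t_*$.

Suppose that the density $\rho_j\propto\rho^j$ is attainable with width $4$. By Lemma~\ref{lem:closure}(b), so is a pair $(U,U')$ of independent variables with densities $\rho_j$ and $\rho$. Put $Z=U'-U$, so that $\mm_z(du)=\rho_j(u)\rho(u+z)\,du$. H\"older's inequality gives
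\[
\int\rho(u)^j\rho(u+z)\,du\le\int\rho(u)^{j+1}\,du.
\]
Equality requires $\rho(\cdot+z)=\rho$, and hence $z=0$. By Lemma~\ref{lem:closure}(c), $\rho_{j+1}$ is attainable with width $4$. As $j\to\infty$, these even densities concentrate on the maximizers of $\rho$, and so converge weakly to the uniform law on $\{-t_*,t_*\}$. Dividing by $t_*$ completes the proof.
\end{proof}

\begin{lemma}[All symmetric laws]\label{lem:all}
Every symmetric law on $\R^d$ is attainable with width $d+7$, by screens whose vectors $Y_k$ have at most two coordinates.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:closure}(a), it suffices to attain the uniform law on a list $\pm v_1,\dots,\pm v_M$, with repetitions allowed. For $0\le j<M$, let $\mm^{(j)}$ be the law of a triple $(s,\sigma,X)\in\R^{d+2}$ chosen uniformly from the $2(j+1)$ entries
\[
(s,-s,sv_1),\ \dots,\ (s,-s,sv_j),\ (s,s,0),\qquad s\in\{-1,1\}.
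\]
The law $\mm^{(0)}$ is attainable by Lemma~\ref{lem:sign}.

Suppose that $\mm^{(j)}$ is attainable with width $d+7$, where $j<M-1$. Adjoin two independent fair signs $\sigma'$ and $\sigma''$, one after the other. By Lemma~\ref{lem:closure}(b), the width remains $(d+3)+4=d+7$. Put
\[
Z=\sigma-s-\sigma'-\sigma''.
\]
Given $\sigma=s$, the value $0$ has probability $\frac12$ and each of $\pm2$ has probability $\frac14$. Given $\sigma=-s$, the sign $s$ is fair, so each of $0$ and $\pm2$ has probability $\frac14$ and each of $\pm4$ has probability $\frac18$. Since $\Prob(\sigma=s)>0$, the unique mode of $Z$ is $0$. Lemma~\ref{lem:closure}(c) thus allows us to condition on $Z=0$.

An entry with $\sigma=-s$ has one extension with $Z=0$, namely $\sigma'=\sigma''=-s$. An entry with $\sigma=s$ has two, namely $\sigma'=-\sigma''=\pm s$. All these extensions are equally likely. Given $Z=0$, the linear image
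\[
\big(s,\ \sigma',\ X+\tfrac12(\sigma-\sigma')v_{j+1}\big)
\]
therefore has law $\mm^{(j+1)}$. By induction, $\mm^{(M-1)}$ is attainable. Under this law, $X+\frac12(\sigma+s)v_M$ is uniform on the list $\pm v_1,\dots,\pm v_M$.

Every stage used is a scaled copy of one of the three stages in Lemma~\ref{lem:sign}, or a scalar stage from Lemma~\ref{lem:closure}(c). Hence every $Y_k$ has at most two coordinates.
\end{proof}

\end{document}
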